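# Trading Feedback Rounds for Generator Queries in Constraint Tree Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Jiang and Li (2026) show that an agent can meet $K$ latent constraints from a class of size $H$ in $\widetilde O(H/\gamma)$ rounds of falsification feedback, where $\gamma$ lower-bounds the chance that a round refutes a wrong constraint set. We study how far the factor $H$ can be reduced when constraints are binary attributes in both polarities and every action that meets the requirements is optimal. The answer depends on a resource their analysis leaves free: the number $M$ of constraint sets submitted to the emptiness check and generator, which we take to be the only access to the action space. For fixed even $K\ge6$ and $M\ge H$, with unlimited computation, the minimax number of rounds is
$$\widetilde\Theta\Big(\frac1\gamma\min\Big\{H,\ \max\Big\{1,\frac{H^2}{M^{2/K}}\Big\}\Big\}\Big).$$
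Thus their bound remains optimal up to logarithms until $M\approx H^{K/2}$, and its polynomial dependence on $H$ disappears at $M\approx H^K$. The lower bound uses a family of scheduling problems. The matching algorithm combines spread families with a sampled version of the container method.

## 1 Introduction

An assistant planning a trip has two sources of information. It can show an itinerary to the user and wait for an objection. It can also ask its own planner whether a set of requirements can be met at all. The second kind of question says nothing about what the user wants, but it can reveal which itinerary is worth showing next.

Li et al. (2026) model this interaction by a tree of constraint sets. With *falsification* access, the agent learns only whether the tested set was contradicted, and their algorithm TRACE-F needs $\widetilde O(H/\gamma)$ rounds. With *identification* access, a violated constraint is also named with probability $p_{\rm ext}$. Under further assumptions, TRACE-I then needs $\widetilde O(K/(p_{\rm ext}\gamma))$ rounds. Both algorithms check regions for emptiness at no charge, and no lower bound is given. We ask:

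> *Can private queries to the generator replace rounds with the user, and at what exchange rate?*

We work with binary attributes whose two values are both candidate constraints. We assume that every action meeting the requirements is optimal, which is the case in which the regret guarantee of Li et al. can be made arbitrarily small. Without either condition, $\Omega(H/\gamma)$ rounds can be necessary even if the action space is known (Remark 2). The agent reaches the action space only by *opening* nodes of the tree. Opening a node tells it whether the region is empty and lets it sample from the region.

For fixed even $K\ge6$ there are three regimes, up to logarithmic factors.

| Nodes opened | Minimax rounds |
|---|---|
| $H\le M\le H^{K/2}$ | $H/\gamma$ |
| $H^{K/2}\le M\le H^K$ | $H^2/(\gamma M^{2/K})$ |
| $M\ge H^K$ | $1/\gamma$ |

The paper has three results. *First,* a lower bound for every $K\ge2$ shows that TRACE-F cannot be substantially improved without opening about $H^{\lfloor K/2\rfloor}$ nodes. *Second,* a new algorithm matches the whole lower-bound curve for even $K\ge6$. It saves generator queries, not computation. *Third,* these bounds explain what identification provides in this setting. Falsification alone can finish in $\widetilde O(K/\gamma)$ rounds, but for fixed $K$ this takes $H^{K-o(1)}$ opened nodes. Sound identification with constant $p_{\rm ext}$ reaches the same round count with $2K+2$ nodes.

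## 2 Problem Formulation and Access Model

**Actions and constraints.** Each action in a finite set $\mathcal X$ has $m$ binary attributes. The class $\mathcal H$ consists of the $H=2m$ constraints $x_a=0$ and $x_a=1$. We write $\neg v$ for the opposite of $v\in\mathcal H$ and $C+v$ for $C\cup\{v\}$.

A *node* is a set $C\subseteq\mathcal H$, and $\mathrm{Region}(C)$ is the set of actions satisfying it. A node is *feasible* if its region is nonempty. It is *complete* if it has exactly one constraint on each attribute. The requirements form an unknown feasible node $C^*$ of size $K\ge2$.

**Assumption 1 (Zero spread).** The optimal actions are exactly those in $\mathrm{Region}(C^*)$.

A node $C$ is *viable* if its region contains an optimal action, that is, if $C\cup C^*$ is feasible. If $C$ is viable, then so is $C+v$ or $C+\neg v$. A complete viable node contains $C^*$.

**Assumption 2 (Black-box action space).** The learner accesses $\mathcal X$ only by opening nodes. Opening $C$ reveals whether it is feasible. If it is, the learner may draw any number of independent samples from a generator $Q_C$ supported in $\mathrm{Region}(C)$.

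**Assumption 3 (Falsification access).** A *round* at an opened feasible node $C$ shows the user a fresh sample from $Q_C$. The user's reply $f$ reaches the learner only as the bit $\mathrm{Viol}(f;C)$. This bit is $0$ if $C$ is viable. Otherwise it is $1$ with probability at least $\gamma$, independently of the past.

The refutation and $\varepsilon$-separation conditions of Li et al. give this guarantee with $\gamma=c_{\rm fal}\varepsilon^\beta$. Indeed, every feasible non-viable node contains a non-viable child of a viable node, and their gaps only grow as constraints are added.

**Objective.** The learner knows $H,K,\gamma$, may randomize, and has unlimited computation. It uses at most $T$ rounds and opens at most $M$ nodes. It achieves *coverage* if it outputs an opened feasible node $C$ with $\mathrm{Region}(C)\subseteq\mathrm{Region}(C^*)$. Outputting an acceptable action is equivalent, up to one more opened node.

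Let $T^*(M)$ be the least $T$ for which some learner achieves coverage with probability at least $2/3$ on every instance satisfying Assumptions 1–3.

## 3 The Pin-and-Sweep Algorithm

The algorithm keeps a viable node $A$ and a family $V$ of $K$-sets that contains $C^*$. Checking the members of $V$ individually would open about $H^K$ nodes. We instead check random sets of about $s$ constraints, each of which contains many members at once. When these sets are too often infeasible, we commit to constraints chosen to exploit that fact.

Fix an integer $1\le s\le\sqrt H$ and $\delta\in(0,1)$. For a large absolute constant $c$, set
$$p=\frac sH,\qquad \theta=\frac p{30K},\qquad \ell=40s,\qquad \eta=\frac1{100\ell},\qquad \Lambda=c\ln\frac H\delta .$$

**Tests.** To *test* $C$, open it and, if it is feasible, spend $\lceil\Lambda/\gamma\rceil$ rounds there. Declare it viable if it is feasible and all the bits are $0$.

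**Pieces.** Write $V'[w]$ for the members of a family $V'$ that contain $w$. Start with $V'=V$. While $|V'|>|V|/2$, choose an inclusion-maximal $w$ with $|V'[w]|\ge\theta^{|w|}|V'|$, and remove $V'[w]$ from $V'$. The removed families $V_i$ are the *pieces*, and the chosen sets $w_i$ are their *cores*.

**Scores.** Let $L=\{v:\neg v\notin A\}$, so $|L|=H-|A|\ge H/2$. Independently draw an index $i$ with probability proportional to $|V_i|$, a set $R$ containing each element of $L$ independently with probability $p$, and uniform elements $v_1,v_2,\ldots$ of $L$. Define
$$\Phi(C)=\Pr[C\cup w_i\cup R\text{ is feasible}],\qquad F_j(C)=\Pr[C\cup w_i\cup\{v_1,\ldots,v_j\}\text{ is feasible}].$$
Both scores are estimated by sample means, which costs no rounds.

**Algorithm 1 (Pin-and-Sweep).** Start with $A=\emptyset$ and $V=\binom{\mathcal H}{K}$, and repeat the following *stage*.

1. **Prepare.** Compute $L$, delete the members of $V$ not contained in $L$, and form the pieces. These and the scores stay fixed during the stage.
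2. **Descend.** Set $C=A$, and estimate $\Phi$ to within $0.01$ wherever needed. While $C$ is incomplete and its estimate exceeds $1/2$, take an unassigned attribute and add the value with the larger estimate.
3. **Test $C$.** If it is viable and complete, output it.
4. **Sweep, if $C$ is not viable.** For each $i$, draw $\lceil50(K\ln H+\Lambda)p^{-(K-|w_i|)}\rceil$ independent copies of $R$. Whenever $C\cup w_i\cup R$ is feasible, delete every member of $V$ contained in $w_i\cup R$.
5. **Pin, if $C$ is viable.** Set $C_\ell=C$. For $j=\ell,\ldots,1$:
   - Estimate $F_{j-1}(C_j+v)$ to within $\eta$ for every $v\in L$. Let $u_1,\ldots,u_b$ have the $b=\lceil\eta|L|\rceil$ smallest estimates.
   - Put $E_h=C_j\cup\{\neg u_1,\ldots,\neg u_h\}$ and test $E_b$. If it is viable, set $A=E_b$ and end the stage *early*.
   - Otherwise use binary search to find $h$ with $E_{h-1}$ viable and $E_h$ not viable. Set $C_{j-1}=E_{h-1}+u_h$.

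   If the loop finishes, set $A=C_0$ and delete each piece $V_i$ for which $C_0\cup w_i$ is infeasible.

## 4 Theoretical Analysis

We state the bounds here and prove them in Appendix B.

### 4.1 Falsification-setting bounds

**Theorem 1 (Lower bound).** *Let $K\ge2$, and let $n$ be an integer with $1\le n\le H/(3K)$. Every learner with*
$$T\le\frac n{100\gamma}\qquad\text{and}\qquad M\le\frac12\Big(\frac H{4K}\Big)^K n^{-\lceil K/2\rceil}$$
*achieves coverage with probability less than $2/3$ on some instance satisfying Assumptions 1–3.*

For even $K$, the hard instances are schedules. There are $K/2$ periods of $n$ days, with $d\approx H/(Kn)$ possible activities per day. The user wants one particular double booking in each period, and only one schedule accommodates all of them. Feedback reveals the ordinary days of that schedule too slowly to locate the exceptional ones. The learner must therefore search about $(nd^2)^{K/2}$ possibilities through the generator.

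Taking $n=\lfloor H/(3K)\rfloor$ shows that $\Omega(H/(K\gamma))$ rounds are necessary when $M\le c_KH^{\lfloor K/2\rfloor}$, for a constant $c_K>0$. TRACE-F opens only $O(H^2)$ nodes.

**Theorem 2 (Upper bound).** *Under Assumptions 1–3, for every integer $1\le s\le\sqrt H$, Pin-and-Sweep achieves coverage with probability at least $1-\delta$ using*
$$T=O\Big(\frac{s(s+K\log H)\log H\,\log(H/\delta)}{\gamma}\Big),\qquad M=O\Big(\Big[K^2\Big(\frac{30KH}s\Big)^K+KHs^4\Big]\log^2\frac H\delta\Big).$$

The choice $s=1$ gives $\widetilde O(K/\gamma)$ rounds without any extractor. In particular, this rate holds whenever the action space is known. For fixed $K$ and general $s$, about $s^2$ tests let the algorithm work with random sets of size $s$, which divides the main cost $H^K$ by $s^K$. The scheduling example shows why a square appears: about $\sqrt n$ random activities are enough for two to fall on the same day.

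**Corollary 3 (Minimax trade-off).** *Fix an even $K\ge6$. Under Assumptions 1–3, for all $M\ge H$ and $\gamma\in(0,1]$,*
$$T^*(M)=\widetilde\Theta(S/\gamma),\qquad S=\min\big\{H,\max\{1,H^2/M^{2/K}\}\big\}.$$
*The hidden factors are constants depending on $K$ and, in the upper bound only, powers of $\log H$.*

We do not determine the whole curve for other $K$. For odd $K\ge7$ and about $n/\gamma$ rounds, our bounds on $M$ differ by a factor $\widetilde O(\sqrt n)$. For $K\le5$, the term $Hs^4$ can also dominate.

### 4.2 Comparison with the identification setting

**Proposition 4 (Coverage with sound names).** *In addition to Assumptions 1–3, suppose an extractor returns only members of $C^*$ that the displayed action violates. Suppose also that it returns one with probability at least $p_{\rm ext}$ whenever the detector fires. Then coverage with probability at least $1-\delta$ is possible with*
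$$M=2K+2,\qquad T=(K+1)\Big\lceil\frac{\ln(K/\delta)}{p_{\rm ext}\gamma}\Big\rceil .$$

This is the classical method of adding each reported constraint to the hypothesis. We record it because our hard instances have viable constraints outside $C^*$, which the identification theorem of Li et al. excludes. On those instances, for fixed $K$ and $p_{\rm ext}$, names reduce the nodes needed for $\mathrm{polylog}(H)/\gamma$ rounds from $H^{K-o(1)}$ to a constant.

## A Related Work

**Language feedback and query learning.** The tree, the coverage objective and the repeated one-sided test come from Li et al. (2026). Xu et al. (2025) bound regret under language feedback through the transfer eluder dimension, with the action set given to the learner. A viability test resembles a disjointness query without a counterexample (Angluin, 1988), and our descent follows the halving principle (Angluin, 1988; Littlestone, 1988). Binary search over partial assignments is standard in constraint acquisition (Bessiere et al., 2013).

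**Feedback versus oracle calls.** Bei et al. (2013) separate the number of trials from the cost of computation for problems with hidden constraints. Attias et al. (2025) and Wu (2026) relate mistakes to oracle calls in online and transductive learning. There the oracle describes a concept class and labels arrive on prescribed points. Here the oracle describes the actions, and the learner designs each test. We know of no earlier bound relating rounds to generator queries in constraint tree exploration.

**Containers and spread families.** Pinning follows the container idea of Kleitman and Winston (1982). The closest result is Theorem B of Campos and Samotij (2024). With suitable parameters, it gives a fingerprint of size $s^2$ after which an $(s/H)$-random subset of the container is independent with constant probability. A similar square root appears in Karp et al. (1988). The Campos–Samotij procedure reads hard-core marginals of a known hypergraph. Ours uses only sampled feasibility queries and treats all cores with one sequence of tests.

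The decomposition in Lemma 5 is the spread approximation of Kupavskii and Zakharov (2024), which builds on Alweiss et al. (2021). Lemma 6 is the second-moment calculation discussed by Mossel et al. (2022). We include their short proofs.

## B Complete Theoretical Analysis

### B.1 Basic lemmas

**Lemma 5 (Spread pieces).** *The pieces contain at least half of $V$, and $\sum_i p^{-(K-|w_i|)}\le2\theta^{-K}$. In particular, there are at most $2\theta^{-K}$ pieces. If $z$ is disjoint from $w_i$, then $|V_i[z]|\le\theta^{|z|}|V_i|$.*

*Proof.* A core can always be chosen because $w=\emptyset$ qualifies. The first claim is the stopping rule. The pieces are disjoint and $|V_i|\ge\theta^{|w_i|}|V|/2$, so $\sum_i\theta^{|w_i|}\le2$. Since $\theta\le p$ and $|w_i|\le K$, the bound on the sum follows.

For nonempty $z$, let $V'$ be the family from which $V_i$ was removed. Maximality of $w_i$ gives
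$$|V_i[z]|=|V'[w_i\cup z]|<\theta^{|w_i|+|z|}|V'|\le\theta^{|z|}|V_i|.\qquad\square$$

**Lemma 6 (Planting a member).** *Fix $i$, let $D$ be uniform in $V_i$, and put $u=D\setminus w_i$. Every event $\mathcal E$ determined by $R$ satisfies*
$$\mathbb E_u\Pr[\mathcal E\mid u\subseteq R]\ge\Pr[\mathcal E]-0.1 .$$

*Proof.* Let $Y(R)=\mathbb E_u[p^{-|u|}\mathbf 1\{u\subseteq R\}]$. Then $\mathbb EY=1$, and the left side equals $\mathbb E[Y\mathbf 1_{\mathcal E}]$. For an independent copy $u'$ of $u$, Lemma 5 gives
$$\mathbb EY^2=\mathbb E\,p^{-|u\cap u'|}=\mathbb E\sum_{z\subseteq u\cap u'}(1/p-1)^{|z|}\le(1+\theta/p)^K\le e^{1/30}<1.04 .$$
Hence $|\mathbb E[(Y-1)\mathbf 1_{\mathcal E}]|\le\frac12\mathbb E|Y-1|\le0.1$. $\square$

The next fact is a standard consequence of the chain rule.

**Lemma 7 (Information about random coordinates).** *Let $y=(y_i)$ have independent coordinates, and let $O$ be any random variable. Let $\sigma$ be a random index set, independent of $(y,O)$, that contains each index with probability $1/n$. Then $I(\sigma,y_\sigma;O)\le I(y;O)/n$.*

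*Proof.* For $B\subseteq\{1,\ldots,i-1\}$, independence gives
$$I(y_i;O\mid y_B)=I(y_i;O,y_B)\le I(y_i;O,y_{<i})=I(y_i;O\mid y_{<i}).$$
Thus, for fixed $\sigma$, the chain rule gives $I(y_\sigma;O)\le\sum_{i\in\sigma}I(y_i;O\mid y_{<i})$. Average over $\sigma$ and apply the chain rule again. $\square$

### B.2 Lower bound

*Proof of Theorem 1.* Let $k=\lfloor K/2\rfloor$, and choose $r_1,\ldots,r_k\in\{2,3\}$ with sum $K$. Put $d=\lfloor H/(Kn)\rfloor\ge3$. Arrange $knd\le m$ attributes into $k$ *blocks*, each made of $n$ *cells* with $d$ positions. All remaining attributes are always $0$.

**Instances.** A *pattern* selects, in each block $j$, one cell and $r_j$ positions in that cell. We identify it with the $K$ constraints setting these positions to $1$. Since $d\ge3H/(4Kn)$, the number of patterns is
$$N=\prod_{j=1}^kn\binom d{r_j}\ge n^k(d/3)^K\ge\Big(\frac H{4K}\Big)^Kn^{-\lceil K/2\rceil}\ge2M .$$

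A *completion* of a pattern $t$ is a vector whose ones in the selected cells are exactly $t$, and which has a single one in every other cell. It satisfies no other pattern. An *ordinary* vector is obtained from a completion of some pattern by switching off one position of that pattern. It satisfies no pattern.

Given a table $G$ assigning a completion to each pattern, let $\mathcal X_G$ consist of all ordinary vectors and all entries of $G$. The generator $Q_C$ is uniform on the ordinary vectors satisfying $C$ if there are any. Otherwise it is uniform on $\mathrm{Region}(C)$.

The requirements are a pattern $t$, so the only acceptable action is $x^*=G(t)$. Give it utility $1$ and all other actions utility $0$. In round $\tau$, an independent coin $\xi_\tau\sim\mathrm{Bernoulli}(\gamma)$ decides whether the user describes $x^*$ or stays silent. The detector bit at node $C_\tau$ is
$$\xi_\tau\,\mathbf 1\{x^*\text{ violates }C_\tau\}.$$
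Assumptions 1–3 hold.

**A node reads at most one table entry.** Say that $C$ *consults* $t'$ if $t'$ is the only pattern contained in $C$. Suppose that no ordinary vector satisfies $C$, but $G(t')$ does. Then $t'\subseteq C$, since otherwise switching off a position of $t'\setminus C$ would give an ordinary vector satisfying $C$. As $G(t')$ satisfies no other pattern, $C$ consults $t'$.

Hence the feasibility of $C$ and the law $Q_C$ depend on $G$ only through the consulted entry, if there is one. Moreover, a node that achieves coverage consults $t$.

**A random instance.** Let $y$ have one uniformly random $1$ in each cell, independently across cells. Independently choose a uniform cell in each block, and call the set of chosen cells $\sigma$. In the chosen cell of block $j$, switch on $r_j-1$ further uniformly chosen positions.

Let $\Gamma$ be the set of added positions, $x^*$ the resulting vector, and $t$ its pattern. By symmetry, $t$ is uniform over the $N$ patterns. Let $G_0$ be an independent table of uniform completions. Obtain $G$ by replacing its entry at $t$ with $x^*$.

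**A reference run.** Run the learner a second time, with the same seeds, coins and budgets. This run uses the action space $\mathcal X_{G_0}$ and the bits $\xi_\tau\mathbf 1\{y\text{ violates }C_\tau\}$.

Let $\omega$ collect $G_0$, the coins, and the seeds of the learner and generators. Call a round *active* if its coin is $1$, and let $W$ be the string of bits in active rounds. The reference run is a function of $(W,\omega)$. Given $\omega$, the string $W$ has at most $2^{\xi_1+\cdots+\xi_T}$ possible values. Its conditional entropy in nats therefore satisfies
$$\mathrm{Ent}(W\mid\omega)\le\gamma T\ln2.\tag{1}$$

Define two sets of positions from the active rounds of the reference run.

- $Z$ contains every cell position $a$ such that $x_a=0$ belongs to a tested node that $y$ satisfies.
- $Z'$ contains, for every tested node that $y$ violates, the first position where it does so.

If $\Gamma$ misses $Z\cup Z'$, then $x^*$ and $y$ give the same bit in every round of this run. If in addition no opened node consults $t$, then induction over the learner's steps shows that the two runs coincide. In that case the real run fails. Therefore
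$$\Pr[\text{coverage}]\le\Pr[\Gamma\cap(Z\cup Z')\ne\emptyset]+\Pr[\text{the reference run consults }t].\tag{2}$$

**The first term.** Put $\rho=\gamma T/n\le0.01$. Clearly $\mathbb E|Z'|\le\gamma T$. The set $Z$ is a function of $(W,\omega)$, and $y$ vanishes on it. A fixed set with $z_i$ positions in cell $i$ is avoided by $y$ with probability $\prod_i(1-z_i/d)$. Hence
$$\Pr[W=w\mid\omega]\le e^{-|Z(w,\omega)|/d}.$$
Taking logarithms and expectations and using (1) gives $\mathbb E|Z|\le d\gamma T\ln2$.

Given $(y,\omega)$, the sets $Z$ and $Z'$ are fixed, and each position lies in $\Gamma$ with probability at most $2/(n(d-1))$. Since $d\ge3$, the first term of (2) is at most
$$\frac{2(d\ln2+1)}{d-1}\,\rho\le4\rho .$$

**The second term.** The pattern $t$ is generated from $(\sigma,y_\sigma)$ with fresh randomness, and $\omega$ is independent of $y$. Data processing, Lemma 7 applied to the cells, and (1) give
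$$I(t;W,\omega)\le\frac{I(y;W\mid\omega)}n\le\rho .$$
The pair $(W,\omega)$ determines a list of at most $M$ consulted patterns. An independent uniform pattern would lie in this list with probability at most $M/N$. By Pinsker's inequality, $t$ lies in it with probability at most $M/N+\sqrt{\rho/2}$.

Thus (2) is at most $0.04+0.5+0.071<2/3$. Some fixed instance $(G,t)$ has success probability no larger than this average. $\square$

**Remark 1 (Other interfaces).** The bound also holds if the learner may evaluate the detector on any set after each reply. Replace each action $x$ by copies tagged with the nodes it satisfies, and let $Q_C$ return a copy tagged $C$. Let the reply record the tag, and let the detector fire only on that set. All additional evaluations then return $0$. The reply can also flag a violated member of $t$ for an extractor to read, so these instances admit the extractor of Proposition 4.

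### B.3 Upper bound

Call a test or estimate *correct* if it gives the right answer or meets its stated accuracy. The next two lemmas concern a stage that starts with $A$ viable and $C^*\in V$, and whose tests and estimates are all correct. Step 1 retains $C^*$ because $A\cup C^*$ is feasible.

**Lemma 8 (Sweeping).** *A sweep retains $C^*$. With probability at least $1-e^{-\Lambda}$, it deletes at least $|V|/20$ members.*

*Proof.* The node $C$ is not viable, so $C\cup C^*$ is infeasible and $C^*$ is never deleted.

Since $A$ is viable, the descent made at least one move. The last parent $C'$ has $\Phi(C')\ge0.49$. Every action satisfies $v$ or $\neg v$, so
$$\Phi(C')\le\Phi(C'+v)+\Phi(C'+\neg v).$$
The chosen child therefore has $\Phi(C)\ge0.245-0.02>0.22$.

For $D\in V_i$, define
$$g(D)=\Pr[C\cup w_i\cup R\text{ is feasible}\mid D\setminus w_i\subseteq R].$$
By Lemma 6, the average of $g$ over all members of the pieces is at least $\Phi(C)-0.1\ge0.12$. So at least a tenth of these members have $g(D)\ge0.02$, and they number at least $|V|/20$.

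Each draw for piece $i$ deletes $D\in V_i$ with probability $p^{K-|w_i|}g(D)$. A member with $g(D)\ge0.02$ thus survives with probability at most $H^{-K}e^{-\Lambda}$. A union bound finishes the proof. $\square$

**Lemma 9 (Pinning).** *Pinning keeps $A$ viable, only adds constraints to $A$, and retains $C^*$. It either increases $|A|$ by at least $\eta H/2$ or deletes at least $|V|/5$ members.*

*Proof.* If $E_{h-1}$ is viable and $E_{h-1}+\neg u_h$ is not, then $E_{h-1}+u_h$ is viable. So every $C_j$ is viable and contains the old $A$. If $C^*\in V_i$, then $C_0\cup w_i\subseteq C_0\cup C^*$ is feasible, and that piece is kept.

If the stage ends early, the new $A$ is viable and contains $\neg u_1,\ldots,\neg u_b$. None of these belonged to the old $A$, because each $u_h$ lies in $L$. So $|A|$ grows by at least $b\ge\eta H/2$.

Suppose instead that the loop finishes. The node $C$ is incomplete, so $\Phi(C)\le0.51$. The set $R$ has the law of $\{v_1,\ldots,v_\nu\}$, where $\nu$ is an independent Poisson variable with mean $|L|\ln\frac1{1-p}$. This mean is at most $2s$ because $p\le1/2$. Markov's inequality gives $\Pr[\nu>\ell]\le0.05$. Subsets of feasible sets are feasible, so
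$$F_\ell(C_\ell)\le\Phi(C)+0.05\le0.56 .$$

At step $j$, the values $F_{j-1}(C_j+v)$, for $v\in L$, have average $F_j(C_j)$. Let $a\le1$ be the $b$-th smallest estimate. The average of the estimates is at least
$$a\Big(1-\frac{b-1}{|L|}\Big)\ge a-\eta,$$
and it is at most $F_j(C_j)+\eta$. Therefore every $u_h$ satisfies
$$F_{j-1}(C_j+u_h)\le a+\eta\le F_j(C_j)+3\eta .$$
Since $C_{j-1}$ contains $C_j+u_h$ for the chosen $h$, we obtain $F_{j-1}(C_{j-1})\le F_j(C_j)+3\eta$.

It follows that $F_0(C_0)\le0.56+3\eta\ell=0.59$. By the definition of $F_0$, the deleted pieces hold at least a $0.41$ fraction of the members of all pieces. This is at least $|V|/5$. $\square$

*Proof of Theorem 2.* A test errs with probability at most $e^{-\Lambda}$. By Hoeffding's inequality, so does an estimate of accuracy $\alpha$ based on $O(\Lambda/\alpha^2)$ opened nodes. Count a sweep as an error if it deletes fewer members than Lemma 8 promises.

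Until the first error, $C^*\in V$ and $|A|\le H/2$. So at most $20K\ln H$ stages shrink $V$ by a factor $19/20$, and at most $1/\eta=4000s$ stages end early. By Lemmas 8 and 9, every stage except the last is of one of these types.

These stages contain $H^{O(1)}$ tests, estimates and sweeps. For large enough $c$, a union bound shows that no error occurs, with probability at least $1-\delta$. The output is then complete and viable, which gives coverage.

It remains to count costs. Each of the $O(s+K\log H)$ stages makes $O(s\log H)$ tests, and each test takes $O(\Lambda/\gamma)$ rounds. The estimates and tests of a stage open
$$O(H\Lambda+\ell H\Lambda/\eta^2)=O(Hs^3\Lambda)$$
nodes. By Lemma 5, a sweep or a final check of the cores opens $O(K\Lambda\theta^{-K})$ nodes. These two operations occur only in the $O(K\log H)$ stages that shrink $V$ by a constant factor. Summing gives the stated budgets, and we stop any run that would exceed them. $\square$

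### B.4 The minimax curve

*Proof of Corollary 3.* For the upper bound take $\delta=1/3$. When $s\le\sqrt H$ and $K\ge6$, we have $Hs^4\le H^3\le(H/s)^K$. So Pin-and-Sweep opens at most $a_K(H/s)^K\log^2H$ nodes, for a constant $a_K$. Set
$$s=\big\lceil H(a_K\log^2H/M)^{1/K}\big\rceil .$$

If $s\le\sqrt H$, Theorem 2 gives $\widetilde O(s^2/\gamma)=\widetilde O(S/\gamma)$ rounds. Otherwise $S=\widetilde\Omega(H)$. In that case fix the attributes one at a time, testing one value and taking the other if the test fails. This uses $\widetilde O(H/\gamma)$ rounds and at most $m+1\le H$ nodes.

For the lower bound, first suppose $S\ge32K^2$. Then $n=\lfloor S/(32K^2)\rfloor$ satisfies $1\le n\le H/(3K)$ and $n\le(H/(4K))^2(2M)^{-2/K}$. Theorem 1 gives $T^*(M)>n/(100\gamma)$.

If $S<32K^2$, take $\mathcal X=\{0,1\}^m$, and let $C^*$ assign uniform values to the first $K$ attributes. Let each round be active with probability $\gamma$, as before. With no active round, the learner's output is independent of $C^*$. Its success probability is therefore at most $\gamma T+2^{-K}$, which gives $T^*(M)=\Omega(1/\gamma)$. $\square$

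**Remark 2 (Both structural conditions are needed).** In both examples below the action space is known, and each round is active with probability $\gamma$.

*Without opposite constraints,* take $K=1$ and $H$ constraints with disjoint nonempty regions, one of them chosen uniformly as $C^*$. An active round checks one candidate, so the success probability is at most $(\gamma T+1)/H$.

*Without Assumption 1,* take the cube on $K\ge2$ blocks of $n$ attributes, with a unique uniformly random optimum $y$. Let $C^*$ specify $y$ on one random attribute per block. The bits depend on the instance only through $y$. Lemma 7, the entropy bound (1) and Pinsker's inequality bound the success probability by $2^{-K}+\sqrt{\gamma T/(2n)}$.

For fixed $K$, both examples require $\Omega(H/\gamma)$ rounds.

### B.5 Identification setting

*Proof of Proposition 4.* Maintain the set $B\subseteq C^*$ of names received so far, initially empty. Open $B$, sample an action, and open the complete node given by that action's attributes. Spend up to $\lceil\ln(K/\delta)/(p_{\rm ext}\gamma)\rceil$ rounds there. If a name arrives, add it to $B$ and repeat. Otherwise output the complete node.

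Every displayed action satisfies $B$, so every name is new and there are at most $K+1$ iterations. Once $|B|=K$, the complete node is viable. In each earlier iteration, a non-viable complete node produces no name with probability at most $\delta/K$. A union bound completes the proof. $\square$
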